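# Finite-Sample Fisher Consistency of Multicategory Large-Margin Unified Machines: The Exact Rate Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multicategory Large-margin Unified Machine (MLUM) joins soft and hard classifiers in one family. Zhang and Liu (2013) proved that its population minimizer yields the Bayes rule for all values of its three parameters. In this paper, we determine how far this guarantee extends to the classifier fitted from $n$ observations. We prove an oracle inequality for the classification error over any function class of pseudo-dimension $d$, with no boundedness or moment assumption. We then show that its rate exponent is exact for correctly specified linear learning, for every parameter value, number of classes and Tsybakov noise exponent. Several effects are specific to multicategory problems. In much of the family, ties among losing classes rule out rates faster than $(d/n)^{1/2}$, even under a hard margin condition. One Fisher consistent subfamily has no uniform rate at all.

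**Keywords:** Fisher consistency; large-margin; low noise; multicategory classification; oracle inequality

## 1. Introduction

Large-margin classifiers replace the 0–1 loss by a convex surrogate, and many surrogates are available. The Large-margin Unified Machine (LUM) of Liu et al. (2011) arranges a range of them on a path from soft to hard classification. Zhang and Liu (2013) extended it to $k$ classes. Their MLUM has a tail parameter $a>0$, a hardness parameter $c\in[0,\infty)$ and a mixing weight $\gamma\in[0,1]$. Their Theorem 2 states that every member is Fisher consistent.

Fisher consistency concerns exact minimization with infinitely many observations, and it does not distinguish among the members. We strengthen it to a finite-sample statement with exact exponents. For correctly specified linear models of dimension $d$, the worst-case excess classification error behaves as follows.

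- The tail of the loss matters. No member converges faster than $(d/n)^{a/(a+1)}$.
- The number of classes changes the exponent. For $c>0$, $a\ge1$ and $0<\gamma<1$, the rate is $(d/n)^{1/2}$ with two classes and $(d/n)^{1/4}$ with four or more. In the latter case a hard margin condition improves it only to $(d/n)^{1/2}$.
- For $\gamma=1$ and $k\ge3$, the worst-case error does not tend to zero.

Section 2 describes the method and earlier work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2. Methodology

### 2.1 Background on the MLUM Family

Put $\tau=c/(1+c)$. The LUM loss is

$$\ell(t)=1-t\quad(t<\tau),\qquad \ell(t)=\frac1{1+c}\Big(\frac{a}{(1+c)t-c+a}\Big)^a\quad(t\ge\tau).$$

Write $w=-\ell'$. Score vectors $v\in\mathbb R^k$ always sum to zero, and $|v|$ is the maximum norm. The MLUM loss is

$$V(v,y)=\gamma\ell(v_y)+(1-\gamma)\sum_{j\ne y}\ell(-v_j).$$

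For $k=2$ it does not depend on $\gamma$. In that case we set $\gamma=1/2$ if $c=0$, and $\gamma=0$ if $c>0$.

The predicted label $\hat y(v)$ maximizes $v_j$, with any fixed rule for ties. For a probability vector $P$, define

$$S(P,v)=\sum_yP_yV(v,y),\qquad S^*(P)=\inf_vS(P,v),$$

$$\Delta(P,v)=S(P,v)-S^*(P),\qquad \operatorname{reg}(P,v)=\max_jP_j-P_{\hat y(v)}.$$

Let $(X,Y)$ have distribution $D$ and class conditional probabilities $P(x)$. The excess risk and the excess $V$-risk of a score function $f$ are

$$R(f)-R^*=E\operatorname{reg}(P(X),f(X)),\qquad \Delta Q(f)=E\,\Delta(P(X),f(X)).$$

### 2.2 Existing Results

Besides Fisher consistency, Zhang and Liu (2013, Theorems 5 and 6) give rates for the $V$-risk. These assume a convergence rate and a limit law for the fitted function.

The usual way to obtain classification rates is a comparison inequality between the two excess risks (Zhang, 2004; Bartlett et al., 2006). For the binary LUM, Fan and Xiang (2019) proved such inequalities, and Benabid et al. (2021) derived kernel learning rates from them. Ávila Pires and Szepesvári (2016) treat losses of the form $\gamma=0$. Frongillo and Waggoner (2021) and Mohri and Zhong (2026) study linear and square-root comparisons. Shen and Wang (2007) obtain multicategory rates under assumptions on the loss and the distribution. Sharpness of a comparison inequality, however, does not show that an estimator is slow. Moreover, in our setting the excess $V$-risk can be infinite.

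Telgarsky et al. (2015) give binary bounds that are free of the norm of the predictor, with constants depending on the distribution. For the logistic likelihood, Yara and Terada (2024) avoid an infinite risk by using the Hellinger distance, and Chardon et al. (2026) bound the likelihood ratio uniformly over designs. These results do not cover the MLUM.

### 2.3 The Fitted Classifier

Let $H$ be a class of score functions such that each class $\{f_j:f\in H\}$ has pseudo-dimension at most $d$, where $1\le d\le n$. Examples are linear learning with intercepts on $\mathbb R^{d-1}$, and ReLU networks of a fixed architecture with unrestricted weights. Let $J\ge0$ be a penalty and $\lambda\ge0$. Given an i.i.d. sample, let $\hat f\in H$ be any function satisfying

$$\frac1n\sum_iV(\hat f(X_i),Y_i)+\lambda J(\hat f)\le\inf_{f\in H}\Big\{\frac1n\sum_iV(f(X_i),Y_i)+\lambda J(f)\Big\}+\frac1n.\tag{1}$$

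We make the usual measurability assumptions on $\hat f$ and on suprema over $H$. The approximation error is

$$\mathcal A=\inf_{f\in H}\{\Delta Q(f)+\lambda J(f)\}.$$

Let $\operatorname{gap}(P)$ be the difference between the two largest entries of $P$. For $\nu\in[0,\infty]$ and $t_0\in(0,1]$, the noise condition of Tsybakov (2004) takes the form

$$\Pr\{\operatorname{gap}(P(X))<t\}\le(t/t_0)^\nu,\qquad 0<t<t_0.\tag{2}$$

Every distribution satisfies (2) with $\nu=0$. The case $\nu=\infty$ is a hard margin condition. Put $\kappa=(1+\nu)/(2+\nu)$, with $\kappa=1$ when $\nu=\infty$.

## 3. Statistical Properties

For $\gamma<1$, the family splits into five regimes.

| Regime | Parameters | $p$ | $\theta$ | $\chi$ |
|---|---|---|---|---|
| 1 | $c=0,\ \gamma>0$ | 2 | $\kappa$ | $1$ |
| 2 | $c=0,\ \gamma=0$ | 2 | $\kappa$ | $\kappa$ |
| 3 | $c>0,\ \gamma=0$ | 1 | $1$ | $\kappa$ |
| 4 | $c>0,\ \gamma>0,\ k=3,\ \gamma+(1-\gamma)w(2\tau)<1/2$ | 1 | $1$ | $1/2$ |
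| 5 | all other cases with $c>0,\ \gamma>0$ | 2 | $\kappa$ | $1/2$ |

We will show that the exact rate exponent is

$$\rho=\theta\,\min\Big\{\frac a{a+1},\,\chi\Big\}\quad(\gamma<1),\qquad \rho=0\quad(\gamma=1,\ k\ge3).$$

Constants denoted by $C$, or implied by $\lesssim$ and $\asymp$, depend only on $k,a,c,\gamma,\nu,t_0$.

### 3.1 Pointwise Properties

We begin with an auxiliary comparison bound. For $k=2$ it is due to Fan and Xiang (2019).

**Lemma 1.** *If $\gamma<1$, then $\Delta(P,v)\gtrsim\operatorname{reg}(P,v)^p$.*

To handle unbounded scores, we truncate the loss from above. Truncation is a familiar device (Wong and Shen, 1995; Shen and Wang, 2007). Here its level depends on both the class probabilities and the label.

Fix $P$ and a most probable label $y^*$, and put

$$q=1-P_{y^*},\qquad m=q^{-1/(a+1)}\in[1,\infty].$$

If $q>0$, let $u$ be the minimizer of $S(P,\cdot)$ with least Euclidean norm, and put $V^*(y)=V(u,y)$. If $q=0$, only the label $y^*$ is considered, and $V^*(y^*)=0$. For a constant $K$, set

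$$F^0(y^*)=Km^{-a},\qquad F(y^*)=K,\qquad F^0(y)=F(y)=Km\quad(y\ne y^*),$$

$$Z^0(y)=\min\{V(v,y),F^0(y)\}-V^*(y),\qquad Z(y)=\min\{V(v,y),F(y)\}-V^*(y).$$

Write $E_P$ for expectation over a label drawn from $P$.

**Lemma 2.** *Let $\gamma<1$. There is a constant $K$ such that, for all $P$ and $v$:*

*(i) $|Z^0|\le F^0$, $E_PZ^0\ge0$ and $E_PZ\gtrsim\operatorname{reg}(P,v)^p$.*

*(ii) In Regimes 1–3, if $q>0$, then $\omega\,E_P(Z^0)^2\lesssim m\,E_PZ^0$. Here $\omega=1$ in Regime 1, and $\omega=\operatorname{gap}(P)$ in Regimes 2 and 3.*

The truncation is used only in the analysis. The estimator minimizes the original loss.

### 3.2 Finite-Sample Fisher Consistency

Put $s=d/n$ and

$$r(s)=s^{a/(a+1)}+\begin{cases}s^{1/2},&\chi=1/2,\\ \{s\log(e/s)\}^{\chi},&\chi>1/2.\end{cases}$$

**Theorem 3.** *Let $\gamma<1$. For every distribution satisfying (2), every class $H$ as in Section 2.3, and every $\hat f$ satisfying (1),*

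$$E\,R(\hat f)-R^*\le C\{\mathcal A+r(d/n)\}^{\theta}.$$

Fisher consistency for $\gamma<1$ is a limiting case. Take $X$ constant, let $H$ consist of one population minimizer, put $\lambda=0$, and let $n\to\infty$. More generally, the fitted MLUM is Bayes consistent whenever $d/n\to0$ and $\mathcal A\to0$, even without a penalty.

*Remark 1.* Theorem 3 cannot be obtained by bounding $\Delta Q(\hat f)$. Suppose the labels are not deterministic and one covariate is independent Cauchy noise. By (5) below, every linear score function that uses this covariate has infinite $V$-risk. Theorem 3 still applies.

### 3.3 Exactness of the Exponent

The next theorem shows that the exponent is a property of the estimator itself.

**Theorem 4.** *Fix $k,a,c,\gamma,\nu$, allowing $\gamma=1$. There are positive constants $t_*,n_0,c_*$ with the following property. Let $t_0\le t_*$, $n\ge n_0$, $6\le d\le n$ and $\lambda\ge0$. Consider linear learning with intercepts on $\mathbb R^{d-1}$, with the $L_2$ penalty on the slopes. Then there is a finitely supported distribution satisfying (2) such that $\Delta Q(f^*)=0$ for some $f^*\in H$, $\mathcal A\le1/n$, and every $\hat f$ satisfying (1) has*

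$$E\,R(\hat f)-R^*\ge c_*(d/n)^\rho.$$

Thus the worst-case rate is $(d/n)^\rho$ up to constants, with one exception. If $1/2<\chi\le a/(a+1)$, the two bounds differ by a logarithmic factor. This can occur only when $\gamma=0$ and $0<\nu<\infty$. In particular, the bounds always match when no noise condition is imposed.

*Remark 2.* The two terms of $r$ have different sources. A label of probability $d/n$ can incur a loss of order $(n/d)^{1/(a+1)}$, which produces the exponent $a/(a+1)$. Near a tie between two classes, the conditional loss can be almost flat, which produces $\chi$. In Regimes 4 and 5 the tied classes need not be the most probable ones, so (2) does not exclude such ties. This cannot happen with two classes.

*Remark 3.* The benchmark exponent under (2) is $\kappa$ (Massart and Nédélec, 2006). For $k\ge4$ and $\nu<\infty$, the MLUM attains it exactly when $\gamma=0$, $c>0$ and $a\ge1+\nu$.

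## 4. Discussion

Members of the MLUM family share the same population guarantee but have very different finite-sample guarantees. For example, take $a=1$, as Zhang and Liu (2013) recommend, with $k\ge4$ and no noise condition. The exponent is $1/2$ when $\gamma=0$ and $c>0$, it is $1/4$ for every other member with $\gamma<1$, and it is $0$ when $\gamma=1$.

These are worst-case results. The unfavorable distributions depend on $n$, and the scale of their covariates depends on $\lambda$. They do not exclude faster convergence for a fixed distribution, or with a penalty tuned to the data. We have not determined the dependence of the constants on $k$, or whether the remaining logarithmic factor is necessary.

## Appendix A. Preliminaries and Proof of Lemma 1

The function $w$ is Lipschitz and nonincreasing, and equals 1 on $(-\infty,\tau]$. For $t>\tau$ we have $\ell(t)\asymp(1+t)^{-a}$ and $\ell''(t)\asymp(1+t)^{-a-2}$. Also, $w\lesssim\ell^{1+1/a}$ everywhere.

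Let $h(t)=\gamma\ell(t)-(1-\gamma)\ell(-t)$, so that $-1\le h'<0$. Then $S(P,v)=\sum_j\varphi_j(v_j)$, where

$$\varphi_j(t)=\gamma P_j\ell(t)+(1-\gamma)(1-P_j)\ell(-t),\qquad \varphi_j'(t)=(1-\gamma)w(-t)+P_jh'(t).$$

Each $\varphi_j$ is convex, and $\varphi_j'=1-\gamma-P_j$ on $[-\tau,\tau]$. A score vector $u$ is a minimizer exactly when all $\varphi_j'(u_j)$ are equal. If $P_i>P_j$, then $\varphi_i'<\varphi_j'$ everywhere, so every minimizer has $u_i>u_j$.

A bar denotes exchange of the first two coordinates, $e_j$ is the $j$th unit vector, and $\langle v\rangle=v_1-v_2$. Then $v-\bar v=\langle v\rangle(e_1-e_2)$ and

$$S(P,\bar v)-S(P,v)=(P_1-P_2)\{h(v_2)-h(v_1)\}.\tag{3}$$

Now let $\gamma<1$. Since $\max_jv_j\ge|v|/k$,

$$V(v,y)\le k(1+|v|)\ \text{ for all }y,\qquad V(v,y)\ge\frac{1-\gamma}{k}(1+|v|)\ \text{ for }y\ne\hat y(v).\tag{4}$$

For every minimizer $u$, it follows that

$$S(P,v)\gtrsim q(1+|v|),\qquad S^*(P)\le C_0m^{-a},\qquad |u|\lesssim m.\tag{5}$$

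The first bound is immediate from (4), and shows that minimizers exist when $q>0$. For the second, give $y^*$ the score $(k-1)m$ and all other labels the score $-m$. The resulting loss is $O(m^{-a}+qm)=O(m^{-a})$. When $q=0$, let these scores diverge. The third bound follows from the first two.

**Proof of Lemma 1.** Relabel so that $y^*=1$ and $\hat y(v)=2$, and suppose $\epsilon=P_1-P_2>0$. Since $v_2\ge\max(v_1,0)$,

$$\varphi_1'(v_1)-\varphi_2'(v_2)\le\epsilon h'(v_2)\le-(1-\gamma)\epsilon.$$

The derivatives are Lipschitz. Hence a step along $e_1-e_2$, of length a small constant times $\epsilon$, gives $\Delta\gtrsim\epsilon^2$. This settles the case $p=2$.

In Regime 3, $\varphi_1'\le1-P_1$ everywhere and $\varphi_2'=1-P_2$ on $[-\tau,\infty)$. A step of length $\tau$ gives $\Delta\ge\tau\epsilon$.

In Regime 4, the quadratic bound allows us to assume $\epsilon\le\gamma/3$. Put $G(t)=S(P,(t,t,-2t))$. By (3) and convexity, $S(P,v)\ge\inf G$. Fix $t_1\in(0,\tau)$ such that $\sigma_1=\gamma+(1-\gamma)w(2t_1)<1/2$. Using $3P_3\le1+\epsilon$ and $w(2t_1)<1/2$, we obtain

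$$G'(t_1)=2-(1-P_3)(1+2\sigma_1)>0,$$

$$G'(-t_1)=-1+P_3\{3-2\gamma(1-w(2t_1))\}\le-1+(1+\epsilon)(1-\gamma/3)<0.$$

Thus $G$ is minimized in $[-t_1,t_1]$. From that point, the step $(\tau-t_1)(e_1-e_2)$ reduces $S$ by $(\tau-t_1)\epsilon$. ∎

## Appendix B. Proof of Lemma 2

Take $y^*=1$. If $q=0$, then $Z^0=0$ and $Z=\min(\Delta,K)$, so Lemma 1 applies. Assume $q>0$.

By (4) and (5), $V^*(1)\le kC_0m^{-a}$ and $V^*(y)\lesssim m$. Put $c_0=(1-\gamma)/k^2$. Choose $K$ so large that $V^*\le F^0$ and $c_0K/k\ge C_0+1$. Then $|Z^0|\le F^0$, and

$$E_PF^0\le2Km^{-a},\qquad E_P(F^0)^2\le2K^2m^{1-a}.\tag{6}$$

By (4), every $y\ne\hat y(v)$ satisfies $V(v,y)\ge c_0\max_{y'}V(v,y')$.

**Part (i).** Suppose $V(v,y)>F^0(y)$ for some $y$. Then either $V(v,1)\ge c_0Km^{-a}$, or $V(v,y')\ge c_0Km$ for all $y'\ne1$. In both cases $E_P\min(V,F^0)\ge c_0Km^{-a}/k$, so

$$E_PZ^0\ge m^{-a}.\tag{7}$$

If there is no such $y$, then $E_PZ^0=\Delta(P,v)$. Hence $E_PZ\ge E_PZ^0\ge0$ in all cases.

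It remains to treat $\hat y(v)\ne1$. If $V(v,y)>F(y)$ for some $y$, then $V(v,1)\ge c_0K$, and $E_PZ\ge c_0K/k-C_0\ge1$. Otherwise $E_PZ=\Delta(P,v)$, and Lemma 1 applies.

**Part (ii).** If truncation at $F^0$ is active for some label, use (6) and (7). Otherwise (4) gives $|v|\lesssim m$.

By convexity, $V(\cdot,1)\le Km^{-a}$ on the segment $[u,v]$. Since $w\lesssim\ell^{1+1/a}$, its gradient there is $O(m^{-a-1})$. The losses of the other labels are Lipschitz, and these labels have total probability $m^{-a-1}$. Therefore $E_P(Z^0)^2\lesssim m^{-a-1}|v-u|^2$. It suffices to prove, for $\omega>0$, that

$$\Delta(P,v)\gtrsim\omega m^{-a-2}|v-u|^2.\tag{8}$$

Let $\mu$ be the common value of the $\varphi_j'(u_j)$. Then $\mu\le(1-\gamma)(1-P_1)$. We claim that, for $j\ne1$ and $|t|\le Cm$,

$$|\varphi_j'(t)-\mu|\gtrsim\omega m^{-a-2}|t-u_j|.\tag{9}$$

Since $P_j\le1/2$, we have $\varphi_j''\gtrsim m^{-a-2}$ on $(-Cm,-\tau)$. In Regime 1 with $P_j\ge(1-\gamma)/(2k)$, the same bound holds on $(0,Cm)$, and (9) follows because $\tau=0$.

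In all remaining cases,

$$\varphi_j'(-\tau)-\mu\ge(1-\gamma)P_1-P_j\gtrsim\omega.$$

So $u_j<-\tau$, and the curvature bound gives (9) for $t\le-\tau$. For $t>-\tau$, use the last display, the monotonicity of $\varphi_j'$, and $|t-u_j|\lesssim m$.

Finally, $\Delta(P,v)=\sum_j\int_{u_j}^{v_j}(\varphi_j'-\mu)$, and every summand is nonnegative. Integrating (9) and using $v_1-u_1=-\sum_{j\ne1}(v_j-u_j)$ proves (8). ∎

## Appendix C. Proof of Theorem 3

Write $Dg$ and $D_ng$ for the population and sample means of $g(X,Y)$. For a class $\mathcal G$, put

$$\Psi(\mathcal G)=E\sup_{g\in\mathcal G}(Dg/2-D_ng).$$

**Step 1: empirical process tools.** Call $\mathcal G$ *regular with envelope* $\Phi$ if $|g|\le\Phi$ for all $g\in\mathcal G$ and the following holds. For every finitely supported probability measure $Q$ and every $0<\eta\le1$, the class is covered by $(C/\eta)^{Cd}$ balls of $L_2(Q)$-radius $\eta\|\Phi\|_{L_2(Q)}$.

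Suppose also that $\Phi\le U$ and $\sup_g Dg^2\le\sigma^2\le D\Phi^2$. Then $W=\sup_g|D_ng-Dg|$ satisfies

$$(EW^4)^{1/4}\lesssim\sigma\sqrt{s\Lambda_\sigma}+Us\Lambda_\sigma,\qquad\Lambda_\sigma=\log(eD\Phi^2/\sigma^2).\tag{10}$$

With $EW$ on the left, this is Corollary 5.1 of Chernozhukov et al. (2014). The fourth moment follows by integrating Talagrand's inequality (Bousquet, 2002), which gives $W\lesssim EW+\sigma\sqrt{t/n}+Ut/n$ with probability at least $1-e^{-t}$.

We need a standard localized consequence. If $Dg\ge0$ and $Dg^2\lesssim U^{2-\beta}(Dg)^\beta$ on $\mathcal G$, where $\beta\in[0,1]$, then

$$\Psi(\mathcal G)\lesssim U(s\Lambda)^{1/(2-\beta)},\qquad\Lambda=\log\Big(e+\frac{D\Phi^2}{U^2s^\beta}\Big).\tag{11}$$

To prove it, rescale to $U=1$ and put $r_0=(s\Lambda)^{1/(2-\beta)}$. Then $r_0\ge s$ and $r_0\gtrsim s\Lambda$. Let $W_i$ be the supremum $W$ restricted to $\{g:Dg\le2^ir_0\}$. Applying (10) with $\sigma^2=\min\{C(2^ir_0)^\beta,D\Phi^2\}$ gives $EW_i^4\lesssim2^{2i}r_0^4$. Hence

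$$\Psi(\mathcal G)\le EW_0+\sum_{i\ge1}E(W_i-2^{i-2}r_0)_+\lesssim r_0+\sum_{i\ge1}\frac{EW_i^4}{(2^ir_0)^3}\lesssim r_0.$$

**Step 2: regularity.** For any finite function $\Phi\ge0$, the class $\{\min(V(f(x),y),\Phi(x,y)):f\in H\}$ is regular with envelope $\Phi$.

Indeed, write $V=\sum_j\psi_j(f_j(x),y)$, where each $\psi_j(\cdot,y)$ is nonnegative and monotone. At a fixed $(x,y,t)$, the condition $\min(\psi_j,\Phi)>t$ is either constant in $f$ or restricts $f_j(x)$ to a half-line. So the class of functions $\min(\psi_j,\Phi)$ has pseudo-dimension at most $d$. Such a class is regular by Theorem 2.6.7 of van der Vaart and Wellner (1996). Now combine the $k$ covers, using

$$\min(V,\Phi)=\min\Big\{\sum_j\min(\psi_j,\Phi),\Phi\Big\}.$$

Let $Z_f$ and $Z_f^0$ be the functions of Lemma 2 evaluated at $(P(x),f(x))$. For any set $I$ of inputs, the class $\{Z^0_f1_I\}$ is regular with envelope $F^01_I$. The functions

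$$Z_f-Z_f^0=1\{y=y^*\}\,\{\min(V,K)-F^0\}_+$$

form a regular class with envelope $K$.

**Step 3: use of the noise condition.** Let $\beta_\nu=\nu/(1+\nu)$, with $\beta_\infty=1$. For any function $0\le\psi(x)\le1$ and any score function,

$$E\psi\lesssim\{E(\psi\operatorname{gap})\}^{\beta_\nu},\qquad E\operatorname{reg}\lesssim(E\operatorname{reg}^2)^\kappa.\tag{12}$$

These follow by optimizing over $t<t_0$ in

$$E\psi\le(t/t_0)^\nu+E(\psi\operatorname{gap})/t,\qquad E\operatorname{reg}\le t(t/t_0)^\nu+E\operatorname{reg}^2/t.$$

The second inequality uses the fact that a nonzero regret is at least the gap.

**Step 4: $\Psi(\{Z_f\})\lesssim r(s)$.** Put $M=s^{-1/(a+1)}$, so that $Ms=M^{-a}=s^{a/(a+1)}$. We split $Z_f$ into pieces and add their contributions.

The piece $Z_f-Z_f^0$ takes values in $[0,K]$. By (11) with $\beta=1$, it contributes $O(s\log(e/s))=O(Ms)$. By (6), the piece $Z_f^01\{m>M\}$ contributes $O(M^{-a})$.

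Consider the remaining piece $Z_f^01\{m\le M\}$. In Regimes 4 and 5, apply (6) and (10) with $\sigma^2=D\Phi^2$ and $U=KM$. The contribution is at most a constant times

$$\sqrt s\,\max(1,M^{(1-a)/2})+Ms\lesssim\sqrt s+s^{a/(a+1)}.$$

In Regimes 1–3, split this piece further. On $\{m<4\}$, Lemma 2(ii) and (12) permit (11) with $U=4K$. We take $\beta=1$ in Regime 1 and $\beta=\beta_\nu$ otherwise. In each case $1/(2-\beta)=\chi$, and $\Lambda$ is bounded when $\beta=0$. This part contributes $O(r(s))$.

On $\{2^i\le m<2^{i+1}\}$ with $i\ge2$, the gap is at least $1/2$. So (11) applies with $\beta=1$, $U=K2^{i+1}$ and $D\Phi^2\lesssim2^{i(1-a)}$. These parts contribute at most

$$C\sum_{i:\,4\le2^i\le M}2^is\log\{e+(M/2^i)^{a+1}\}\lesssim Ms.$$

**Step 5: conclusion.** Truncation only lowers the loss. By (1), every $f\in H$ therefore satisfies

$$D_nZ_{\hat f}\le D_n\{V(f(X),Y)-V^*\}+\lambda J(f)+1/n.$$

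Taking expectations and then the infimum gives $E\,D_nZ_{\hat f}\le\mathcal A+1/n$. Step 4 yields $E\,DZ_{\hat f}\lesssim\mathcal A+r(s)$. Lemma 2(i) and (12) give $R(\hat f)-R^*\lesssim(DZ_{\hat f})^\theta$. Jensen's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 4

We build blocks of points in which sampling fluctuations at some points force a mistake at another. Using influential points to overturn a convex classifier goes back at least to Long and Servedio (2010). Here the model must also be correctly specified.

**Step 1: points where mistakes are cheap.** Let $\gamma<1$. Let $P^\circ$ be uniform if $c=0$, and $(1/2,1/2,0,\dots,0)$ if $c>0$. Put $P^A=P^\circ+\epsilon(e_1-e_2)$, whose gap is at least $\epsilon$.

We claim that there is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, some minimizer $u$ for $P^A$ has the following property. If $v\in[u,\bar u]$ and the probability vector $P'$ has $\zeta=|P'-P^A|\le\epsilon_0$, then

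$$\Delta(P',v)\lesssim\begin{cases}\epsilon^2+\zeta^2,&c=0,\\ \epsilon^p+\zeta,&c>0.\end{cases}\tag{13}$$

Suppose $c=0$. Let $u'$ be a minimizer for $P'$, with largest coordinate $u_i'\ge0$ and smallest coordinate $u_j'\le0$. The first-order condition gives

$$1-\gamma-P_i'\le1-\gamma-P_j'-(1-\gamma)(1-P_j')\{1-w(-u_j')\}.$$

Thus $1-w(-u_j')\lesssim\epsilon+\zeta$, and so $|u'|\lesssim\epsilon+\zeta$. In particular $|u|\lesssim\epsilon$. Since the gradient is Lipschitz, $\Delta(P',v)\lesssim|v-u'|^2$, which proves (13).

Suppose $c>0$. All minimizers involved are bounded, by (5). Convexity and (3) give

$$\Delta(P',v)\le\Delta(P^A,v)+C\zeta\le2\epsilon\langle u\rangle+C\zeta.$$

This suffices when $p=1$. In Regime 5 we must show that $\langle u\rangle\lesssim\epsilon$. By averaging, choose $u$ with $u_3=\dots=u_k=-t$. We have

$$\varphi_1'(u_1)-\varphi_1'(u_2)=\varphi_2'(u_2)-\varphi_1'(u_2)\le2\epsilon.$$

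Since $\varphi_1''\gtrsim1$ on $(\tau,C]$, it follows that $u_1\le\max(u_2,\tau)+C\epsilon$. We are done if $u_2\ge\tau$. Otherwise, $\varphi_3'(-t)=\varphi_2'(u_2)\le\varphi_2'(\tau)$ gives

$$\gamma+(1-\gamma)w(t)\le1/2+\epsilon.$$

For $k\ge4$ and small $\epsilon$ this is impossible, because $t=(u_1+u_2)/(k-2)\le\tau+C\epsilon$. For $k=3$, the definition of Regime 5 gives $w(t)\le w(2\tau)+C\epsilon$. Since $w'(2\tau)<0$, we get $t\ge2\tau-C\epsilon$. Hence $u_2=t-u_1\ge\tau-C\epsilon$, and (13) is proved.

**Step 2: the design.** Steps 4 and 5 will specify a number $\iota\in\{0,1\}$ and a probability vector $P^B$ with $P_1^B>P_2^B$. Let $z$ be a minimizer for $P^B$. Both $\langle u\rangle$ and $\langle z\rangle$ are positive.

A block has six points $A^\pm,B_1^\pm,B_2^\pm$. The class probabilities are $P^A$ at $A^+$ and $P^B$ at $B_1^+$ and $B_2^+$. The minus points carry the corresponding barred vectors. Consider the real functions $g$ on the block that satisfy

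$$\frac{g(A^+)-g(A^-)}{\langle u\rangle}=\frac{(1+\iota)\{g(B_1^+)-g(B_1^-)\}-\iota\{g(B_2^+)-g(B_2^-)\}}{\langle z\rangle}.\tag{14}$$

They form a five-dimensional space that contains the constants and separates points.

Take $b$ blocks, and one unconstrained extra point with class probabilities proportional to $(2,1,\dots,1)$. Here

$$b=\min\{\lfloor(d-1)/5\rfloor,\lfloor n/(6N_0)\rfloor\},\qquad N=n/(6b),$$

where $N_0$ is a large constant and $n_0=6N_0$. Then $N\ge N_0$ and $N\asymp n/d$.

The direct sum of these function spaces has dimension $5b+1\le d$. Choose a basis containing the constant function, and use its other elements, padded with zeros, as covariates. On the support, $H$ now consists exactly of the score functions that satisfy (14) coordinatewise in every block. The minimizers $(u,\bar u,z,\bar z,z,\bar z)$ satisfy (14), with both sides equal to $e_1-e_2$. So some $f^*\in H$ has $\Delta Q(f^*)=0$.

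There are finitely many possible samples. After multiplying the covariates by a large constant, $\lambda J(f^*)\le1/n$, and for every sample some function within $1/(2n)$ of the smallest unpenalized empirical risk has $\lambda J\le1/(2n)$. By (1), the total training loss of $\hat f$ is then within 2 of its infimum. The blocks are decoupled, so the same holds in each block.

Give each $A$-point mass $\pi_A/(6b)$, each $B$-point mass $\pi_B/(6b)$, and the extra point the remaining mass. For $\gamma<1$, put

$$r_N=N^{-\min\{a/(a+1),\chi\}}.$$

For a small constant $\delta\le\epsilon_0$, determine $\pi_A$ and $\epsilon$ by $\pi_A\epsilon^p=\delta r_N$, together with $\pi_A=\epsilon^\nu$ if $\nu<\infty$, and $\epsilon=\epsilon_0$ if $\nu=\infty$.

For $\gamma=1$, put $r_N=N^{-1/2}$, $\pi_A=1$, $\epsilon=1/4$ and

$$P^A=(2/3-(k-2)\eta,\ 1/3,\ \eta,\dots,\eta),$$

where $\eta>0$ is sufficiently small in terms of $N$. A minimizer $u$ exists because all entries are positive. Testing scores with $v_1=v_2=\eta^{-1/2}$ and equal remaining coordinates shows that $S^*(P^A)\to0$ as $\eta\to0$. Hence $\ell(u_1)$ and $\ell(u_2)$ tend to zero as well.

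**Step 3: a comparison within one block.** Asymptotic notation now refers to $N\to\infty$, uniformly in $b$. Let $N_x$ and $\hat P_x$ be the sample count and the empirical class frequencies at a point $x$. Put $L_x(f)=N_x\Delta(\hat P_x,f(x))\ge0$.

All six expected counts will tend to infinity. By Chebyshev's inequality, with probability tending to one, each count is $1+o(1)$ times its mean. We condition on such counts. Labels at different points are then independent.

For $\gamma<1$, require the frequencies at $A^\pm$ to be within $\delta(N\pi_A)^{-1/2}$ of their true values. By the central limit theorem, this event has probability bounded away from zero. On it, (13) gives

$$L_{A^+}(g)+L_{A^-}(g)+2\le C\delta Nr_N\quad\text{whenever }g(A^\pm)\in[u,\bar u],\tag{15}$$

for large $N$, with $C$ independent of $\delta$. Here we used $Nr_N\to\infty$ and, for $c>0$, the bound $\sqrt{N\pi_A}\le Nr_N$. That bound is immediate when $\chi=1/2$. In Regime 3 it follows from $\pi_A\le r_N^{\beta_\nu}$ and $r_N^{2-\beta_\nu}\ge1/N$.

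For $\gamma=1$, require instead that only labels 1 and 2 occur at $A^\pm$. For small $\eta$, this event has probability at least $1/2$, and it again gives (15).

Suppose that scores $g$ at the $B$-points make the right side of (14) equal to $t(e_1-e_2)$, with $|t|\le1$. They extend to the block by taking $g(A^+)=\{(1+t)u+(1-t)\bar u\}/2$ and $g(A^-)=\overline{g(A^+)}$. Consequently, with sums over the four $B$-points,

$$\sum_xL_x(\hat f)\le\sum_xL_x(g)+C\delta Nr_N.\tag{16}$$

If $\hat f$ assigns the Bayes label to both $A$-points, then $\langle\hat f(A^+)\rangle\ge0\ge\langle\hat f(A^-)\rangle$. So (14) implies

$$(1+\iota)\langle\hat f(B_1^+)-\hat f(B_1^-)\rangle\ge\iota\langle\hat f(B_2^+)-\hat f(B_2^-)\rangle.\tag{17}$$

We now find an event at the $B$-points, of probability bounded away from zero, on which (16) and (17) are incompatible.

**Step 4: near ties.** This step covers $\chi\le a/(a+1)$, and also $\gamma=1$. Take $\iota=0$. We need a probability vector $P^0$ with $P_1^0=P_2^0>0$ and a minimizer $z^0$ with $\langle z^0\rangle>0$. The first-order condition verifies the following choices.

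- If $k=2$, so that $c>0$, take $P^0=(1/2,1/2)$ and $z^0=(\tau,-\tau)$.
- If $k\ge3$ and $\gamma=0$, take $P^0=(1/2,1/2,0,\dots,0)$ and $z^0=((k-2)t,0,-t,\dots,-t)$, where $w(t)=1/2$.
- If $k\ge3$ and $\gamma>0$, take $z^0=(-t/3,-2t/3,0,\dots,0,t)$. Here $t=3\tau/2$ if $c>0$, and $t=1$ if $c=0$, in which case $\gamma=1$. Take $P^0$ proportional to $(\varrho,\dots,\varrho,1)$, where $\varrho=1-\gamma+\gamma w(t)<1$.

In the first two cases $\nu<\infty$, and we put $\xi=N^{-1/(2+\nu)}$ and $\pi_B=\xi^\nu$. In the third case $P^0$ has a positive gap, and we put $\xi=N^{-1/2}$ and $\pi_B=1$. In all cases, $N\pi_B=\xi^{-2}$ and $Nr_N=\xi^{-1}$.

Set $P^B=P^0+\xi(e_1-e_2)$ and $h_0=h(z_2^0)-h(z_1^0)>0$. Evaluating the loss at $\overline{z^0}$ gives $S^*(\overline{P^B})\le S^*(P^0)-h_0\xi$. If $\langle v\rangle\ge0$, then

$$S(\overline{P^B},v)=S(P^0,v)+\xi\{h(v_2)-h(v_1)\}\ge S^*(P^0).$$

Therefore $\Delta(\overline{P^B},v)\ge h_0\xi$ whenever $\langle v\rangle\ge0$.

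Require $\hat P_{B_1^+}$ to be within $\delta\xi$ of $\overline{P^B}$, and $\hat P_{B_1^-}$ to be within $\delta\xi$ of $P^B$. The vectors $\pm2(e_1-e_2)$ lie in the support of the limiting Gaussian law of the normalized frequencies. So this event has probability bounded away from zero.

For $P$ near $P^0$, we have $S(P,v)\gtrsim|v|$. This follows from (5) when $\gamma<1$, and from the positivity of $P^0$ when $\gamma=1$. Hence $\Delta(P,v)\ge1$ outside a fixed ball. Inside that ball, changing $P$ by $\delta\xi$ changes $\Delta$ by $O(\delta\xi)$.

Take $g(B_1^+)=\bar z$, $g(B_1^-)=z$, and $g=\hat f$ at $B_2^\pm$. The right side of (14) is $-(e_1-e_2)$, so (16) gives

$$L_{B_1^+}(\hat f)+L_{B_1^-}(\hat f)\le C\delta/\xi.$$

By (17), either $\langle\hat f(B_1^+)\rangle\ge0$ or $\langle\hat f(B_1^-)\rangle\le0$. The left side is therefore at least $(h_0-C\delta-o(1))/\xi$. This is a contradiction for small $\delta$ and large $N$.

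**Step 5: rare labels.** This step covers $\gamma<1$ with $\chi>a/(a+1)$. Take $\iota=1$ and $\pi_B=1$. For $T\ge1$, let

$$P^{(T)}=(1-T/N,\ T/N,\ 0,\dots,0),\qquad m_T=(N/T)^{1/(a+1)},$$

and let $z^{(T)}$ be a minimizer for $P^{(T)}$. Set $P^B=P^{(1)}$ and $z=z^{(1)}$. Note that $Nr_N=m_1$. Below, $T$ is a large fixed integer, $N$ is large in terms of $T$, and implied constants do not depend on $T$.

The sum-to-zero constraint gives $-\max_{j\ne1}v_j\le\langle v\rangle/k$. Thus

$$V(v,1)\ge(1-\gamma)\ell(\langle v\rangle/k).\tag{18}$$

By (5) and (18), $\langle z\rangle\gtrsim m_1$, whereas $0<\langle z^{(T)}\rangle\lesssim m_T$. So $\langle z^{(T)}\rangle\le\langle z\rangle$ for large $T$.

Require exactly $T$ minority labels at each of $B_1^\pm$, and none at $B_2^\pm$. The probability of this event tends to $e^{-4}/(T!)^2>0$. On it, uniformly in $v$,

$$N_{B_1^+}S(\hat P_{B_1^+},v)=(1+o(1))NS(P^{(T)},v),$$

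and $L_{B_2^+}(f)=N_{B_2^+}V(f(B_2^+),1)$. The mirrored statements hold at the minus points.

Take $g(B_1^+)=z^{(T)}$ and $g(B_2^+)=z$, with barred values at the minus points. The right side of (14) is $t(e_1-e_2)$, where $t=2\langle z^{(T)}\rangle/\langle z\rangle-1\in[-1,1]$. By (5), $L_{B_1^\pm}(g)=o(m_1)$ and $L_{B_2^\pm}(g)\lesssim m_1$. Hence (16) gives

$$\sum_xL_x(\hat f)\lesssim m_1.\tag{19}$$

The total loss of $\hat f$ at each of $B_1^\pm$ is therefore $O(m_1+Nm_T^{-a})=O(Tm_T)$. The first bound in (5) yields $|\hat f(B_1^\pm)|\lesssim m_T$. By (17), either $\langle\hat f(B_2^+)\rangle\le Cm_T$ or $-\langle\hat f(B_2^-)\rangle\le Cm_T$. Then (18) or its mirror image gives

$$L_{B_2^+}(\hat f)+L_{B_2^-}(\hat f)\gtrsim Nm_T^{-a}=T^{a/(a+1)}m_1.$$

This contradicts (19) when $T$ is large.

**Step 6: conclusion.** We first verify (2). For large $N$, all gaps exceed a constant $t_*>0$, with two possible exceptions, both requiring $\nu<\infty$. For $\gamma<1$, the $A$-points have gap at least $\epsilon$ and total mass $\epsilon^\nu/3$. In the first two cases of Step 4, the $B$-points have gap at least $\xi$ and total mass $2\xi^\nu/3$. Hence (2) holds whenever $t_0\le t_*$.

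In each block, with probability bounded away from zero, $\hat f$ misses the Bayes label at one of $A^\pm$. This costs at least $\pi_A\epsilon/(6b)$. Summing over blocks gives

$$E\,R(\hat f)-R^*\gtrsim\pi_A\epsilon.$$

For $\gamma<1$, we have $\pi_A\epsilon\asymp r_N^\theta\asymp(d/n)^\rho$. For $\gamma=1$, we have $\pi_A\epsilon=1/4$. ∎

## References

Ávila Pires B, Szepesvári C. Multiclass classification calibration functions. 2016; arXiv:1609.06385.

Bartlett PL, Jordan MI, McAuliffe JD. Convexity, classification, and risk bounds. Journal of the American Statistical Association. 2006; 101:138–156.

Benabid A, Fan J, Xiang DH. Comparison theorems on large-margin learning. International Journal of Wavelets, Multiresolution and Information Processing. 2021; 2150015.

Bousquet O. A Bennett concentration inequality and its application to suprema of empirical processes. Comptes Rendus Mathématique. 2002; 334:495–500.

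Chardon H, Pathak R, Zhivotovskiy N. Beyond modern asymptotics for log-likelihood ratios in logistic regression. 2026; arXiv:2608.02507.

Chernozhukov V, Chetverikov D, Kato K. Gaussian approximation of suprema of empirical processes. Annals of Statistics. 2014; 42:1564–1597.

Fan J, Xiang DH. Comparison theorems on large-margin learning. 2019; arXiv:1908.04470.

Frongillo R, Waggoner B. Surrogate regret bounds for polyhedral losses. 2021; arXiv:2110.14031.

Liu Y, Zhang HH, Wu Y. Hard or soft classification? Large-margin unified machines. Journal of the American Statistical Association. 2011; 106:166–177.

Long PM, Servedio RA. Random classification noise defeats all convex potential boosters. Machine Learning. 2010; 78:287–304.

Massart P, Nédélec É. Risk bounds for statistical learning. Annals of Statistics. 2006; 34:2326–2366.

Mohri M, Zhong Y. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. 2026; arXiv:2604.27742.

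Shen X, Wang L. Generalization error for multi-class margin classification. 2007; arXiv:0708.3556.

Telgarsky M, Dudík M, Schapire R. Convex risk minimization and conditional probability estimation. 2015; arXiv:1506.04513.

Tsybakov AB. Optimal aggregation of classifiers in statistical learning. Annals of Statistics. 2004; 32:135–166.

van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. Springer; 1996.

Wong WH, Shen X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Annals of Statistics. 1995; 23:339–362.

Yara A, Terada Y. Nonparametric logistic regression with deep learning. 2024; arXiv:2401.12482.

Zhang C, Liu Y. Multicategory large-margin unified machines. Journal of Machine Learning Research. 2013; 14:1349–1386.

Zhang T. Statistical analysis of some multi-category large margin classification methods. Journal of Machine Learning Research. 2004; 5:1225–1251.
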